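# A Sharp Threshold for Assessing Aggregate Play from Network Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Bramoullé, Kranton and D'Amours [2] studied a game on a network in which a neighbour's effort substitutes for one's own at a rate $\delta$. For $\delta$ close enough to $1$, Chadha and Kulkarni [3] estimated the maximum equilibrium aggregate play by the independence number. We determine how far a combinatorial description of this quantity can be carried.

The networks whose maximum aggregate play exceeds a target $T$ are described by finitely many induced subnetworks, for every $T$, if and only if
$$\delta>\delta^*=\frac{1}{1+\sqrt{2+\sqrt5}}\approx 0.327$$
and $\delta$ avoids an explicit sequence of irrational numbers. For every other $\delta\in(0,1)$ we identify exactly the targets at which such a description fails. For rational $\delta$, the same constant governs computation. Above it, each fixed target can be tested in polynomial time. Below it, testing a certain fixed target is NP-complete. For rational $\delta$ outside $(0.3203,0.3270)$ we classify every fixed target as polynomial or NP-complete.

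The positive results rest on a structure theorem valid for all $\delta\in(0,1)$. When aggregate play is bounded, the active agents of a maximizing equilibrium form a bounded core and boundedly many almost independent near-cliques.

## 1 Introduction

Experimentation, research and the gathering of information benefit those who are close to the agent undertaking them. When closeness is recorded by a network, each agent has a reason to let its neighbours do the work. How much gets done in total then depends on the pattern of links.

Bramoullé and Kranton [1] modelled this situation with perfectly substitutable efforts, and Bramoullé et al. [2] introduced a substitutability factor $\delta\in(0,1)$. The game can have exponentially many equilibria, so a planner would like to learn the largest equilibrium total $E^*(G)$ from the network $G$ alone. We measure effort in units of the action of an isolated agent. For $\delta=1$, Pandit and Kulkarni [5] showed that $E^*(G)$ is the independence number $\alpha(G)$. Chadha and Kulkarni [3] showed that, for $\delta\ge\eta(G)$, the maximum is attained on independent cliques and stays close to $\alpha(G)$. Their bound $\eta(G)$ tends to $1$ as the clique number grows. In [4] they ask which combinatorial structures govern the maximum for smaller $\delta$.

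We approach this question through the planner's basic test: can equilibrium aggregate play exceed a given target $T$? At $\delta=1$ it can exactly when the network contains one pattern, an independent set of $\lfloor T\rfloor+1$ agents. We determine all pairs $(\delta,T)$ for which finitely many patterns suffice (Theorem 4.2). They suffice for every target precisely when $\delta>\delta^*\approx0.32699$ and $\delta$ avoids a sequence $\delta_2>\delta_3>\cdots$ decreasing to $\delta^*$. In particular they suffice for all $\delta\ge1/3$, with no condition on the network.

Below $\delta^*$, no efficiently computable characteristic of the network can replace the patterns for all targets, unless P = NP. For every rational $\delta<\delta^*$, it is NP-complete to decide whether $E^*(G)>3/\delta$. For rational $\delta<\delta^{**}=1/(1+3/\sqrt2)\approx0.32038$, we determine the complexity of every fixed target (Theorem 5.1). At $\delta=1/4$, for instance, each target below $8$ is polynomial and the target $8$ is NP-complete. One family of targets remains unclassified when $\delta^{**}<\delta<\delta^*$.

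The mechanism is that independent cliques survive, in an approximate form, at every $\delta$. In a maximizing equilibrium of bounded aggregate play, a large clique of active agents lies in a near-clique. This near-clique supplies almost exactly $1/\delta$ units of effort and exchanges almost no spillovers with the other active agents (Theorem 3.4). Near-cliques can therefore be removed one at a time, and the single target $1/\delta$ controls all the others.

We use several results from spectral graph theory. At the target $1/\delta$ the question concerns the spectral radius of the complement of $G$. There it is answered by a theorem of Jiang and Polyanskii [7], which builds on Hoffman [9] and Shearer [13] and is the source of the constants $\delta^*$ and $\delta_m$. The grouping of vertices around large cliques in graphs of bounded least eigenvalue goes back to Hoffman [10]; see also [11, 12]. What we add to it is that the equilibrium conditions fix the effort of each group and decouple the groups. Our hardness proof uses a quantitative form of Shearer's construction.

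There is also a connection with jumps of multigraph densities. For $\delta=1/q$ with $q$ an integer, $q-q/E^*(G)$ is the Lagrangian of a multigraph with multiplicities $q-1$ and $q$. The case $\delta=1/2$ of Theorem 4.2 thus follows from work of Brown, Erdős and Simonovits [14]. The non-jumps of Rödl and Sidorenko [15] for $q\ge4$ are a precursor of its negative part; see also [16].

### 1.1 Organisation of the paper

Section 2 sets up the game and states the spectral theorem we use. Section 3 describes maximizing equilibria and the possible values of maximum aggregate play. Section 4 decides when finitely many subnetworks suffice, and Section 5 treats computation. Section 6 concludes. The longer proofs are in the appendix.

## 2 Model

A network $G$ is a finite simple graph with node set $V$ and adjacency matrix $A=A_G=(a_{ij})$. Its complement is $\bar G$, and $\rho(G)$ is the largest eigenvalue of $A$. We write $\mathbf e$ and $J$ for the all-ones vector and matrix, $\mathbf 1_B$ for the indicator vector of $B\subseteq V$, and $x(B)=\sum_{i\in B}x_i$. The probability simplex is $\Delta$.

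Agent $i\in V$ chooses $x_i\ge0$ and obtains
$$b\Big(x_i+\delta\sum_j a_{ij}x_j\Big)-cx_i .$$
Here $\delta\in(0,1)$ is fixed, $b$ is increasing, differentiable and strictly concave, and $b'(e^*)=c$ for some $e^*>0$. We choose units so that $e^*=1$. Agent $i$ is *active* if $x_i>0$. It *receives* the amount $\delta\sum_{j\in B}a_{ij}x_j$ *from* a set $B$. Throughout,
$$M=I+\delta A,\qquad \theta=\frac{1-\delta}{\delta}.$$

### 2.1 Characterization of maximum aggregate play

The Nash equilibria are the solutions of
$$x\ge0,\qquad Mx\ge\mathbf e,\qquad x^\top(Mx-\mathbf e)=0. \tag{1}$$
The *aggregate play* of $x$ is $x(V)$, and $E^*(G)$ is its maximum over equilibria. For $B\subseteq V$, $E^*(B)$ refers to the subnetwork induced on $B$. We set $E^*(\emptyset)=0$.

Call an equilibrium *semistable* if the principal submatrix of $M$ on its active agents is positive semidefinite. For a nonempty graph $F$, put
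$$\kappa(F)=\max_{x\in\Delta}x^\top(A_F-\theta I)x .$$
The following facts come from the potential function of [2].

**Lemma 2.1.** *Let $G$ be nonempty and let $\Phi(x)=2\mathbf e^\top x-x^\top Mx$.*

*(a) $E^*(G)=\max_{x\ge0}\Phi(x)=1/\min_{x\in\Delta}x^\top Mx$. Every equilibrium attaining $E^*(G)$ is semistable.*

*(b) If $V$ is partitioned into $P$ and $R$, then $E^*(P)\le E^*(G)\le E^*(P)+E^*(R)$. The second inequality is an equality when no link joins $P$ to $R$.*

*(c) $\delta E^*(G)=1/(1-\kappa(\bar G))$. In particular $\delta E^*(K_m)=m/(m+\theta)$ for the complete network $K_m$, and*
$$E^*(G)>1/\delta\iff\rho(\bar G)>\theta. \tag{2}$$

*Proof.* (a) The conditions (1) are the first-order conditions for maximizing $\Phi$ over $x\ge0$, and they imply $\Phi(x)=x(V)$. A maximum exists because $x^\top Mx\ge\|x\|^2$ for $x\ge0$. Maximizing along rays gives the second formula. The second-order condition gives semistability.

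(b) This follows from (a), since the entries of $M$ are nonnegative.

(c) Apply (a) to $M=\delta(J+\theta I-A_{\bar G})$. For (2), recall that $\rho(\bar G)$ has a nonnegative eigenvector. ∎

### 2.2 The game with $\delta=1$ and critical networks

When $\delta=1$, the identity $E^*(G)=\alpha(G)$ of [5] corresponds, through the formula in Lemma 2.1(a), to the Motzkin–Straus theorem [6]. Independent sets are then the minimal networks whose play exceeds a target. Their counterparts for general $\delta$ are as follows.

**Definition 2.1.** Let $T\ge0$. A network $G$ is *$T$-critical* if $E^*(G)>T$ and $E^*(B)\le T$ for every proper subset $B$ of its nodes.

By Lemma 2.1(b), $E^*(G)>T$ if and only if $G$ has an induced $T$-critical subnetwork. Any list of induced subnetworks that characterizes this inequality must include all $T$-critical networks. A finite list therefore exists exactly when there are finitely many of them up to isomorphism.

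### 2.3 Results on the spectral radius

For $m\ge2$, let $\beta_m$ be the largest root of $z^{m+1}=1+z+\dots+z^{m-1}$, and let $\alpha_m=\beta_m^{1/2}+\beta_m^{-1/2}$. These numbers increase from $\alpha_2\approx2.0198$ to the limit $\sqrt{2+\sqrt5}$.

**Theorem 2.2** (Jiang and Polyanskii [7, Theorem 1]; in this form, [8, Theorem 2]). *Let $\lambda>0$. The graphs of spectral radius at most $\lambda$ are characterized by finitely many forbidden induced subgraphs if and only if $\lambda<\sqrt{2+\sqrt5}$ and $\lambda\notin\{\alpha_2,\alpha_3,\dots\}$.*

Accordingly, we put
$$\delta_m=\frac1{1+\alpha_m},\qquad \mathcal D=(0,\delta^*]\cup\{\delta_2,\delta_3,\dots\}.$$
The largest element of $\mathcal D$ is $\delta_2\approx0.33115$. Each $\alpha_m$ is an algebraic integer strictly between $2$ and $3$, so each $\delta_m$ is irrational. The numbers $\delta^*$ and $\delta^{**}$ are also irrational.

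## 3 Aggregate play and independent near-cliques

### 3.1 The structure of maximizing equilibria

We first note that exact cliques cannot be expected for small $\delta$.

**Example 3.1.** Let $\delta<1/2$, and let $G$ be the complete network on $2m$ nodes with a perfect matching removed. Since $\theta>1=\rho(\bar G)$, the matrix $M$ is positive definite and the equilibrium is unique. Every agent plays $1/(1+(2m-2)\delta)$. The active agents form a near-clique, and their aggregate play tends to $1/\delta$. □

We show that all large groups of active agents behave in this way when aggregate play is bounded. In the next three lemmas, $x$ is a semistable equilibrium with active set $S$. For vectors indexed by $S$ we write $\langle y,z\rangle=y^\top Mz$. This form is positive semidefinite, and $(Mx)_i=1$ on $S$. Put $m_0=\lceil2/\delta^2\rceil$. The first lemma is Hoffman's observation [10].

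**Lemma 3.1.** *If $K\subseteq S$ is a clique, no agent of $S\setminus K$ has both $m_0$ neighbours and $m_0$ non-neighbours in $K$.*

*Proof.* Suppose $X$ and $Y$ are such sets of neighbours and non-neighbours of $i$. The vector $z=\mathbf 1_{\{i\}}-(\mathbf 1_X-\mathbf 1_Y)/(\delta m_0)$ has $\langle z,z\rangle=-1+2(1-\delta)/(\delta^2m_0)<0$, a contradiction. ∎

**Lemma 3.2.** *Suppose $x(S)\le T$, and let $K\subseteq S$ be a clique of $k\ge2m_0$ agents. Let $P$ consist of $K$ and the agents of $S$ adjacent to at least half of $K$. Put*
$$\zeta=m_0/k,\qquad \varepsilon_k=\zeta(T+1)+\sqrt{\zeta(3T+1/\delta)} .$$
*Then $|x(P)-1/\delta|\le\varepsilon_k$. Each agent of $P$ receives at most $\varepsilon_k$ from $S\setminus P$, and each agent of $S\setminus P$ receives at most $\varepsilon_k$ from $P$.*

*Proof.* Let $u=\mathbf 1_K/(\delta k)$. For $i\in K$ we have $(Mu)_i=1+\theta/k$, and $\theta\le m_0$. For $i\in S\setminus K$, the number $(Mu)_i$ is the fraction of $K$ adjacent to $i$. By Lemma 3.1, every coordinate of $Mu-\mathbf 1_P$ on $S$ is therefore at most $\zeta$ in absolute value. Since $\langle x,u\rangle=\mathbf e^\top u=1/\delta$, we get $|x(P)-1/\delta|\le\zeta T$.

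Let $y$ agree with $x$ on $P$ and vanish elsewhere. Then
$$
\begin{aligned}
\langle y-u,y-u\rangle+\langle y,x-y\rangle
&=\langle y,x\rangle-2\langle y,u\rangle+\langle u,u\rangle\\
&\le x(P)-2(1-\zeta)x(P)+(1+\zeta)/\delta\\
&\le\zeta(3T+1/\delta).
\end{aligned}
$$
The term $\langle y,x-y\rangle$ is nonnegative, because $y$, $x-y$ and $M$ have nonnegative entries. Since $M$ has unit diagonal, the Cauchy–Schwarz inequality gives
$$|(My)_i-(Mu)_i|\le\sqrt{\zeta(3T+1/\delta)}\qquad(i\in S).$$
Hence $My$ is within $\varepsilon_k$ of $\mathbf 1_P$ on $S$. An agent $i\notin P$ receives $(My)_i$ from $P$. An agent $i\in P$ receives $1-(My)_i$ from $S\setminus P$. ∎

**Lemma 3.3.** *Every $B\subseteq S$ satisfies $E^*(B)\ge x(B)$. If each agent of $B$ receives at most $\varepsilon<1$ from $S\setminus B$, then $E^*(B)\le x(B)/(1-\varepsilon)^2$.*

*Proof.* Let $y$ agree with $x$ on $B$ and vanish elsewhere. Then $\langle y,y\rangle\le\langle y,x\rangle=x(B)$, so $\Phi(y)\ge x(B)$. Under the additional hypothesis, every probability vector $z$ on $B$ satisfies
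$$(1-\varepsilon)^2\le\langle z,y\rangle^2\le\langle z,z\rangle\,x(B).$$
Both claims follow from Lemma 2.1(a). ∎

Repeated use of Lemma 3.2 gives the structure theorem. It applies in particular to equilibria that maximize aggregate play.

**Theorem 3.4.** *Let $\delta\in(0,1)$ and $T,\varepsilon>0$. There is a number $N=N(\delta,T,\varepsilon)$, computable for rational arguments, with the following property. In any network, the active agents of a semistable equilibrium $x$ with aggregate play at most $T$ can be partitioned into a possibly empty core $H$ and sets $P_1,\dots,P_j$, $j\ge0$, such that:*

*(a) $|H|\le N$;*

*(b) each agent of $P_l$ is adjacent to all but at most $\theta^2$ of the other agents of $P_l$;*

*(c) $|x(P_l)-1/\delta|\le\varepsilon$ for every $l$;*

*(d) each active agent receives at most $\varepsilon$ from outside its own part;*

*(e) $x(B)\le E^*(B)\le x(B)+\varepsilon$ whenever $B$ is a union of parts.*

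### 3.2 The values of maximum aggregate play

Let $\mathcal E$ be the set of all values $E^*(G)$, including $0$. It is closed under addition, by Lemma 2.1(b). For integers $k\ge0$ define
$$\Lambda_k=\{\,j/\delta+t:\ j\in\mathbb Z,\ j\ge k,\ t\in\mathcal E\,\}.$$
These are the limiting values of a fixed network accompanied by at least $k$ growing independent cliques. The sets decrease with $k$, and $\min\Lambda_k=k/\delta$.

**Theorem 3.5.** *For every $\delta\in(0,1)$, the set of limit points of $\mathcal E$ is $\Lambda_1$. Hence the closure of $\mathcal E$ is the countable set $\Lambda_0$.*

*Proof.* Add $j\ge1$ disjoint copies of $K_m$ to a network of value $t$. As $m$ grows, the resulting values increase strictly to $j/\delta+t$. So each point of $\Lambda_1$ is a limit point.

Conversely, suppose distinct values $E^*(G_n)$ converge to $T$. Choose maximizing equilibria, with active sets $S_n$. Since $E^*(S_n)=E^*(G_n)$ and these values are distinct, $|S_n|\to\infty$. For any $\varepsilon>0$ and all large $n$, Theorem 3.4 with the bound $T+1$ therefore produces at least one part $P_1$. By (c) and (e),
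$$\big|E^*(S_n\setminus P_1)-(E^*(G_n)-1/\delta)\big|\le2\varepsilon .$$
Thus $T-1/\delta$ belongs to $\mathcal E$ or is a limit point of it. Induction on $\lfloor\delta T\rfloor$ gives $T\in\Lambda_1$. ∎

## 4 Aggregate play above a target

### 4.1 Finite lists of subnetworks

We say that there is a *gap $\gamma>0$ above $T$* if the interval $(T,T+\gamma)$ contains no point of $\mathcal E$.

**Lemma 4.1.** *Let $T\ge0$ and let $G$ be $T$-critical with $n$ nodes. Every agent is active in a maximizing equilibrium, and*
$$E^*(G)\le T+\min\{1,(T+1)^2/n^2\}. \tag{3}$$
*There are finitely many $T$-critical networks if and only if there is a gap above $T$.*

*Proof.* An inactive agent could be deleted without changing $E^*$, so all agents are active. Lemma 2.1(b) gives $E^*(G)\le T+1$, and hence some agent has $x_i\le(T+1)/n$. The gradient of $\Phi$ vanishes at $x$, so setting $x_i$ to zero lowers $\Phi$ by exactly $x_i^2$. The result is at most $T$, which proves (3).

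If there is a gap, (3) bounds $n$. If there are finitely many $T$-critical networks, the least of their values is the least point of $\mathcal E$ above $T$. ∎

We can now prove the first main result.

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $T\ge0$. There are infinitely many $T$-critical networks if and only if*
$$\delta\in\mathcal D\quad\text{and}\quad T\in\Lambda_1 .$$
*In particular, every target is characterized by finitely many induced subnetworks if and only if $\delta>\delta^*$ and $\delta\notin\{\delta_2,\delta_3,\dots\}$. For fixed rational $\delta>\delta^*$, the list can be computed from any rational $T$.*

*Proof.* By (2), the $(1/\delta)$-critical networks are the complements of the minimal graphs with spectral radius above $\theta$. Theorem 2.2 and Lemma 4.1 therefore show that there is a gap above $1/\delta$ if and only if $\delta\notin\mathcal D$.

*Case 1: $T\notin\Lambda_1$.* By Theorem 3.5, $T$ is not a limit point of $\mathcal E$. So there is a gap above it.

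*Case 2: $\delta\in\mathcal D$ and $T\in\Lambda_1$.* The set $\mathcal E$ contains $1/\delta+\varepsilon$ for arbitrarily small $\varepsilon>0$. By Theorem 3.5 it also contains a number within $\varepsilon/2$ of $T-1/\delta$. The sum of the two lies in $\mathcal E\cap(T,T+2\varepsilon)$. So there is no gap above $T$.

*Case 3: $\delta\notin\mathcal D$.* Let $\gamma_0$ be a gap above $1/\delta$. Every negative number has a gap above it. By induction on $\lfloor\delta T\rfloor$, we may assume a gap $\gamma_1$ above $T-1/\delta$. Put $\varepsilon=\min(\gamma_0,\gamma_1)/4$. We claim that a $T$-critical network has at most
$$\max\{N(\delta,T+1,\varepsilon),\ (T+1)/\sqrt\varepsilon\} \tag{4}$$
nodes.

Suppose $G$ is a larger one. Then $E^*(G)\le T+\varepsilon$ by (3). Theorem 3.4, applied to a maximizing equilibrium, gives at least one part $P_1$. With $R=V\setminus P_1$, parts (c) and (e) yield
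$$E^*(P_1)\le1/\delta+2\varepsilon,\qquad E^*(R)\le T-1/\delta+3\varepsilon .$$
The two gaps force $E^*(P_1)\le1/\delta$ and $E^*(R)\le T-1/\delta$. Lemma 2.1(b) then gives $E^*(G)\le T$, a contradiction. This proves the claim, and Lemma 4.1 completes the induction.

For fixed rational $\delta>\delta^*$, a rational $\gamma_0$ is a constant of the algorithm. Given $\gamma_1$, enumerate the networks of size at most (4), and evaluate $E^*$ on each by trying all active sets. This produces the $T$-critical networks and a rational gap above $T$, as the next inductive step requires. ∎

Thus, for $\delta\notin\mathcal D$, a network that can beat a target does so by a fixed margin, and a bounded group of its agents could beat the target on their own. The margin and the bound depend only on $\delta$ and $T$.

### 4.2 A spectral test

At the first level of targets where finiteness can fail, all large critical networks have one form.

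**Theorem 4.3.** *Let $\delta\in(0,1)$ and $T\in\Lambda_1\setminus\Lambda_2$. There is a number $N$ such that all but finitely many $T$-critical networks are disjoint unions of two networks $U$ and $P$ with*
$$|U|\le N,\qquad E^*(U)=T-1/\delta,\qquad \rho(\bar P)>\theta .$$
*Here $U$ is empty when $T=1/\delta$.*

**Example 4.1.** Let $\delta=1/2$ and $T=2$. By (2), play can exceed $2$ exactly when some agent has two non-neighbours. The critical networks are three isolated nodes, and one link with an isolated node. The maximum then jumps to at least $7/3$.

Now let $\delta=1/4$ and $T=5$. Since $5=1/\delta+1<2/\delta$, this target lies in $\Lambda_1\setminus\Lambda_2$, and no finite list suffices. Play can exceed $5$ exactly when one of finitely many patterns is present, or the non-neighbours of some agent induce a network whose complement has spectral radius above $3$. □

## 5 The complexity of the planner's problem

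For fixed $\delta$ and $T$, let $\mathrm{PLAY}(\delta,T)$ be the problem of deciding whether an input network $G$ has $E^*(G)>T$. Recall that $\delta^{**}=1/(1+3/\sqrt2)$. Our second main result is the following.

**Theorem 5.1.** *Fix a rational $\delta\in(0,1)$ and a target $T\ge0$.*

*(a) If $\delta>\delta^*$ or $T\notin\Lambda_2$, then $\mathrm{PLAY}(\delta,T)$ is solvable in polynomial time.*

*(b) If $\delta<\delta^*$ and $T\in\Lambda_3$, it is NP-complete.*

*(c) If $\delta<\delta^{**}$ and $T\in\Lambda_2$, it is NP-complete.*

*Moreover, for every rational $\delta\in(0,1)$, computing $E^*(G)$ exactly is NP-hard even when $\alpha(G)\le2$.*

The last statement explains why the target is fixed in (a). Table 1 combines the theorem with Theorem 4.2.

| Target | $\delta>\delta^*$ | $\delta^{**}<\delta<\delta^*$ | $\delta<\delta^{**}$ |
|---|---|---|---|
| $T\notin\Lambda_1$ | finite list | finite list | finite list |
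| $T\in\Lambda_1\setminus\Lambda_2$ | finite list | polynomial | polynomial |
| $T\in\Lambda_2\setminus\Lambda_3$ | finite list | complexity not settled | NP-complete |
| $T\in\Lambda_3$ | finite list | NP-complete | NP-complete |

*Table 1: The planner's problem for rational $\delta$. A finite list exists only where indicated.*

The reductions balance two small quantities. A large clique supplies slightly less than $1/\delta$, while the complement of a suitable tree supplies slightly more. We tune the tree so that its surplus covers the shortfall exactly when a hard selection problem has a solution.

Let $F$ be a graph with a root $o$ and with $\rho(F-o)<\theta$. Let $\mathbf a$ be the indicator vector of the neighbours of $o$. The matrix $R_F=(\theta I-A_{F-o})^{-1}$ is entrywise nonnegative. Define
$$\Gamma(F)=\mathbf a^\top R_F\mathbf a,\qquad \mu(F)=1+\mathbf e^\top R_F\mathbf a .$$
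Both $\Gamma$ and $\mu-1$ are additive when rooted graphs are glued at their roots. The first lemma below is Shearer's construction [13], with the uniform estimates that a polynomial reduction needs.

**Lemma 5.2.** *Fix a rational $\theta>\sqrt{2+\sqrt5}$. There is $g>0$ with the following property. Given rationals $t\in[1,\theta+1]$ and $\varepsilon\in(0,1/2)$, one can construct in polynomial time a rooted tree $Z$ with $O(\log(1/\varepsilon))$ nodes such that*
$$\rho(Z-o)\le\theta-g,\qquad t-\varepsilon\le\Gamma(Z)\le t .$$

**Lemma 5.3.** *Fix $\theta>g>0$. Suppose $\rho(F-o)\le\theta-g$ and $\Gamma(F)=\theta+\sigma$, where $\sigma>0$ and $\sigma|F|$ is sufficiently small. Then*
$$\delta E^*(\bar F)=1+\frac{\sigma}{\mu(F)^2}\Big(1+O\big(\sqrt{\sigma|F|}\big)\Big).$$

## 6 Conclusion

Maximum aggregate play can be compared with any fixed target by a finite list of subnetworks down to $\delta^*\approx0.327$, apart from an explicit sequence of substitutability factors. For rational $\delta$ below $\delta^*$, some fixed targets are NP-complete. Both facts trace back to whether a near-clique can supply more than $1/\delta$ by an arbitrarily small amount.

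We have not settled the complexity of targets in $\Lambda_2\setminus\Lambda_3$ when $\delta^{**}<\delta<\delta^*$. The branching trees in our reduction have too large a spectral radius there. We have also not sought good bounds on the sizes of critical networks. Finally, our results concern aggregate play only. Welfare depends on the inactive agents as well, and would need a different treatment.

## A Proofs

### A.1 Proof of Theorem 3.4

Let $S$ be the active set. We take an integer $k$ that is large in terms of $\delta$, $T$ and $\varepsilon$. Each requirement on $k$ below is a computable upper bound on $\varepsilon_k$.

As long as the unassigned agents of $S$ contain a clique of size $k$, choose one. Let the next part be the set that Lemma 3.2 associates with this clique within the whole of $S$.

These parts are disjoint. Indeed, let $P'$ arise from a clique $K'$ that is disjoint from an earlier part $P$, and suppose $i\in P\cap P'$. Agent $i$ receives at most $2\varepsilon_k$ from outside $P\cap P'$. Since $(Mx)_i=1$, it follows that $x(P\cap P')\ge1-2\varepsilon_k$. Every agent of $P\cap P'$ is adjacent to at least half of $K'$. By averaging, some agent of $K'$ receives at least $\delta(1-2\varepsilon_k)/2$ from $P$. For large $k$ this exceeds $\varepsilon_k$, contrary to Lemma 3.2.

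Let $P_1,\dots,P_j$ be the parts obtained, and let $H$ be the remainder. Lemma 3.2 gives (c). For large $k$ it also gives $x(P_l)\ge1/2$, so $j\le2T$. Each active agent then receives at most $(2T+1)\varepsilon_k$ from outside its part. This proves (d), and Lemma 3.3 gives (e), once $k$ is large.

Lemma 3.3 with $B=S$ shows that $E^*(S)=x(S)\le T$. An independent set has $E^*$ equal to its size, so $H$ has no independent set with more than $T$ agents. It also has no clique of size $k$. Ramsey's theorem gives (a), with $N=\binom{k+\lfloor T\rfloor}{k}$.

Finally, suppose an agent of $P_l$ has $d=\lfloor\theta^2\rfloor+1$ non-neighbours in $P_l$. The complement of the network on $P_l$ then contains the star $K_{1,d}$ as a subgraph. This star has spectral radius $\sqrt d>\theta$, so $\kappa(K_{1,d})>0$. Adding nodes or links cannot decrease $\kappa$. Hence Lemma 2.1(c) gives
$$\delta E^*(P_l)\ge\frac1{1-\kappa(K_{1,d})}>1 .$$
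This lower bound depends only on $\delta$. For large $k$ it contradicts the bound $E^*(P_l)\le(1/\delta+\varepsilon_k)/(1-\varepsilon_k)^2$ from Lemma 3.3. This proves (b). ∎

### A.2 Proof of Theorem 4.3

The number $T'=T-1/\delta$ lies in $\Lambda_0\setminus\Lambda_1$. By Theorem 3.5 it is an isolated point of $\Lambda_0$. Choose $0<\varepsilon\le1/2$ so that no other point of $\Lambda_0$ lies within $(2T+4)\varepsilon$ of $T'$. Let $N=N(\delta,T+1,\varepsilon)$.

Let $G$ be $T$-critical with $n$ nodes, where $n$ is large, and let $x$ be a maximizing equilibrium. Theorem 3.4 partitions $V$ into $H,P_1,\dots,P_j$, with $1\le j\le2T+2$. By (3) and parts (c) and (e) of that theorem,
$$\big|(j-1)/\delta+E^*(H)-T'\big|\le(j+2)\varepsilon .$$
Hence $T'=(j-1)/\delta+E^*(H)$. Since $T'\notin\Lambda_1$, we have $j=1$.

By part (b), $P_1$ contains a clique of size $k\ge(n-N)/(\theta^2+1)$. Apply Lemma 3.2 to this clique, with the bound $T+1$. For large $n$ the resulting set $P$ contains $P_1$. Thus $R=V\setminus P$ has at most $N$ agents, while $\varepsilon_k\to0$ as $n\to\infty$.

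Let $U$ be the set of agents of $R$ with no neighbour in $P$. Each $i\in R\setminus U$ satisfies $\delta x_i\le\varepsilon_k$, since a neighbour of $i$ in $P$ receives at most $\varepsilon_k$ from $R$. Therefore $x(U)$ and $x(R)$ both tend to $T'$, uniformly over $G$. By Lemma 3.3,
$$x(U)\le E^*(U)\le E^*(R)\le x(R)/(1-\varepsilon_k)^2 .$$
As $T'$ is isolated, $E^*(U)=E^*(R)=T'$ for large $n$.

Lemma 2.1(b) now gives $E^*(P)\ge E^*(G)-T'>1/\delta$. No link joins $U$ to $P$, so $E^*(U\cup P)>T$. Criticality forces $V=U\cup P$, and (2) gives $\rho(\bar P)>\theta$. ∎

### A.3 Proof of Lemma 5.2

Let $r\in(0,1)$ solve $r+1/r=\theta$. Put $h=r+1/\theta$ and $\psi(d)=\theta-1/d$. On $(0,\infty)$ the map $\psi$ is increasing, fixes $r$ and $1/r$, and satisfies $\psi(d)>d$ between them.

With $\varphi=(1+\sqrt5)/2$, the hypothesis on $\theta$ says that $r^2<1/\varphi$. Equivalently, $r\theta=1+r^2<\varphi$. It follows that
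$$rh=r^2+\frac{r^2}{1+r^2}<1,\qquad
\chi:=h\Big(\psi(h)-\frac1\theta\Big)=1+\frac{(r\theta)^2-r\theta-1}{\theta^2}<1 .$$

*Step 1: an expansion of $t$.* Define integers $\ell_k\ge0$ and rationals $d_k\in[r,h)$ by
$$t=\frac{\ell_0}\theta+d_1,\qquad \psi(d_k)=\frac{\ell_k}\theta+d_{k+1}\quad(k\ge1). \tag{5}$$
This is possible because $t\ge r$ and $\psi(d_k)\ge r$. The $\ell_k$ are bounded in terms of $\theta$. The bit length of $d_k$ grows linearly with $k$, and comparisons with the quadratic number $r$ take polynomial time.

*Step 2: uniform decay.* We claim that there are $C\ge1$ and $0<\lambda<1$, depending only on $\theta$, such that
$$d_id_{i+1}\cdots d_j\le C\lambda^{j-i+1}\qquad(1\le i\le j). \tag{6}$$
Cut the sequence after each index $k\ge1$ with $\ell_k\ge1$, and call the pieces *runs*. Within a run, $d_{k+1}=\psi(d_k)\ge d_k$.

Since $h<1/r$, the difference $\psi(d)-d$ is bounded away from zero for $(1+r)/2\le d\le h$. A run therefore has boundedly many terms above $(1+r)/2$. This proves a bound of the form (6) for any segment of a single run.

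Next let $d_i,\dots,d_j$ be an initial segment of a run other than the first. Then $d_i<\psi(h)-1/\theta$ and $d_j<h$, so $d_id_j<\chi$. Hence $1/d_j-d_i\ge\omega$, where $\omega=(1-\chi)/h>0$. For indices $k$ and $l\ge k+2$ in this segment,
$$\frac1{d_{l-1}}-d_{k+1}=\frac1{d_k}-d_l=\frac{d_l}{d_k}\Big(\frac1{d_l}-d_k\Big),$$
and $d_l/d_k\ge1$. Moving inwards from the two ends, we obtain $1/d_l-d_k\ge\omega$ whenever $i\le k\le l$ and $k+l=i+j$. For these pairs, $d_kd_l\le1-\omega r$. Consequently
$$d_i\cdots d_j\le(1-\omega r)^{(j-i+1)/2},$$
with no constant factor. Any interval of indices consists of a segment of one run followed by initial segments of later runs. This proves (6).

*Step 3: the tree.* Let $Z$ consist of a path $o=v_0,v_1,\dots,v_L$ with $\ell_k$ pendant nodes attached to $v_k$. For a vector $x$ on $Z$, write $x_k$ for its value at $v_k$ and put $x_{L+1}=0$. If $w$ is a pendant node attached to $v_k$, put $k(w)=k$. Comparing coefficients with the help of (5) gives
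$$
x^\top(\theta I-A_Z)x=(\theta-t)x_0^2+\sum_{k=1}^{L+1}\frac{(x_k-d_kx_{k-1})^2}{d_k}
+\theta\sum_w\Big(x_w-\frac{x_{k(w)}}\theta\Big)^2. \tag{7}
$$

Suppose $x_0=0$, and put $z_k=x_k-d_kx_{k-1}$. By (6), $|x_k|\le C\sum_{i\le k}\lambda^{k-i}|z_i|$. Hence
$$\sum_k x_k^2\le C^2(1-\lambda)^{-2}\sum_k z_k^2 .$$
The $\ell_k$ are bounded, so (7) is at least $g\|x\|^2$ for some $g>0$ depending only on $\theta$. Thus $\rho(Z-o)\le\theta-g$.

Subject to $x_0=1$, the minimum of (7) is the Schur complement $\theta-\Gamma(Z)$. This minimum is at least $\theta-t$. Taking $x_k=d_1\cdots d_k$ for $k\le L$ and $x_w=x_{k(w)}/\theta$ shows that it is at most $\theta-t+hC^2\lambda^{2L}$. A length $L=O(\log(1/\varepsilon))$ therefore suffices. ∎

### A.4 Proof of Lemma 5.3

The number $\kappa(F)$ is the maximum of $x^\top(A_F-\theta I)x/(\mathbf e^\top x)^2$ over nonzero $x\ge0$. The numerator is negative if $x_o=0$. Otherwise, scale so that $x_o=1$ and write the remaining coordinates as $R_F\mathbf a+z$. Then
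$$x^\top(A_F-\theta I)x=\sigma-z^\top(\theta I-A_{F-o})z,\qquad \mathbf e^\top x=\mu(F)+\mathbf e^\top z .$$
The choice $z=0$ is feasible and gives $\kappa(F)\ge\sigma/\mu(F)^2$.

A positive numerator is at most $\sigma$. It also forces $\|z\|^2\le\sigma/g$, and hence $|\mathbf e^\top z|\le\sqrt{\sigma|F|/g}$. Since $\mu(F)\ge1$, we obtain
$$\kappa(F)=\sigma\mu(F)^{-2}\big(1+O(\sqrt{\sigma|F|})\big).$$
Lemma 2.1(c) finishes the proof. ∎

### A.5 Proof of Theorem 5.1

*Step 1: algorithms.* If $\delta>\delta^*$ or $T\notin\Lambda_1$, search for the finitely many critical networks given by Theorem 4.2.

If $T\in\Lambda_1\setminus\Lambda_2$, first search for the finitely many exceptions in Theorem 4.3. Then try each set $U$ of at most $N$ nodes with $E^*(U)=T-1/\delta$. Delete $U$ and its neighbours, and test whether the complement of the remaining network has spectral radius above $\theta$. This is a test of positive semidefiniteness of a rational matrix, so it takes polynomial time. By Lemma 2.1 and Theorem 4.3, one of these searches succeeds exactly when $E^*(G)>T$. This proves (a).

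The problems in (b) and (c) are in NP. Their targets are rational, because each value of $E^*$ is the optimum of a rational linear program. A certificate is a set $S$ for which some $x\ge0$, supported in $S$, has $(Mx)_i=1$ on $S$ and $x(S)>T$. This can be checked by linear programming, and it implies $\Phi(x)>T$.

*Step 2: a selection problem.* Consider a digraph on $[n]=\{1,\dots,n\}$ and an integer $0\le s\le n$. For $U\subseteq[n]$, let $U^+$ consist of $U$ and its out-neighbours. It is NP-hard to decide whether some $U$ has $|U|=|U^+|=s$.

We recall the standard reduction from Clique; compare Partially Ordered Knapsack in [17]. Suppose we seek a $k$-clique in a graph with $f\ge\binom k2$ edges. Replace each vertex by a directed cycle of length $f+1$. Replace each edge by a node with arcs into the cycles of its two ends. Put $s=k(f+1)+\binom k2$. A set with $|U|=|U^+|=s$ consists of exactly $k$ cycles and $\binom k2$ edges among the corresponding vertices. It therefore exists exactly when there is a $k$-clique.

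We may assume that $n$ is large. Define
$$p(U)=2n-s+|U|,\qquad q(U)=2n+s-|U^+| .$$
These are integers in $[n,3n]$ whose sum is at most $4n$. In a yes-instance, some $U$ has $p(U)=q(U)=2n$. In a no-instance, every $U$ has $p(U)q(U)\le4n^2-1$. Put
$$\Psi=n\min_U\Big(\frac1{p(U)}+\frac1{q(U)}\Big).$$
Since $1/p+1/q\ge2/\sqrt{pq}$,
$$\Psi=1\ \text{ in a yes-instance},\qquad \Psi\ge1+\frac1{8n^2}\ \text{ in a no-instance}. \tag{8}$$

*Step 3: encoding the selection.* Let $Y$ be a network with disjoint marked sets $Y_1,\dots,Y_n$. Write $Y_U$ for $Y$ with the sets $Y_i$, $i\notin U$, deleted. Let $Q$ be a clique made of $2n+s$ blocks $Q_l$, each of size $m\ge m_0$. Form $G(Y,m)$ from $Y$ and $Q$ by joining all of $Y_i$ to all of $Q_l$ whenever $l\in\{i\}^+$. We claim that
$$E^*(G(Y,m))=\max_U\big[E^*(Y_U)+E^*(K_{mq(U)})\big]. \tag{9}$$

Each disjoint union on the right is an induced subnetwork, which gives one inequality. For the other, take a maximizing equilibrium $x$. If the closed neighbourhood of $v$ is contained in that of $w$, then
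$$(Mx)_w-(Mx)_v\ge(1-\delta)(x_w-x_v),$$
and (1) implies $x_v\ge x_w$. So if one agent of a block $Q_l$ is active, the whole block is active. The whole last block, which has no neighbour in $Y$, is then active too.

An active agent of $Y$ adjacent to such a block $Q_l$ would contradict Lemma 3.1. Thus no link joins active agents of $Y$ and $Q$. Taking $U$ to be the set of $i$ for which $Y_i$ contains an active agent proves (9).

*Step 4: two cliques.* Let $Y$ be a clique of $3n-s$ blocks of size $m$, of which $n$ are marked. Then $Y_U=K_{mp(U)}$. For $m\ge n^4$, equation (9) and Lemma 2.1(c) give
$$\delta E^*(G(Y,m))=2-\frac{\theta}{mn}\big(\Psi+O(n^{-3})\big). \tag{10}$$
This network is covered by two cliques. Taking $m=n^4$ and using (8) proves the last statement of the theorem.

*Step 5: the target $3/\delta$.* Suppose $\delta<\delta^*$, so that $\theta>\sqrt{2+\sqrt5}$. Apply Lemma 5.2 with $t=\theta+2n^{-8}$ and $\varepsilon=n^{-8}$. Compute the rational number
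$$\xi=(\Gamma(Z)-\theta)/\mu(Z)^2 .$$
Since $1\le\mu(Z)\le1+|Z|/g=O(\log n)$, we have $n^{-9}\le\xi\le2n^{-8}$. Lemma 5.3 gives $\delta E^*(\bar Z)=1+\xi(1+O(n^{-3}))$.

Let $G$ be the disjoint union of $\bar Z$ and the network of Step 4 with
$$m=\Big\lceil\frac{\theta}{n\xi}\Big(1+\frac1{16n^2}\Big)\Big\rceil .$$
It has polynomial size. By (10),
$$\delta E^*(G)=3+\xi\Big[1-\frac{\Psi}{1+1/(16n^2)}+O(n^{-3})\Big].$$
By (8), this is at least $3+\xi/(32n^2)$ in a yes-instance and is below $3$ in a no-instance.

*Step 6: the target $2/\delta$.* Suppose $\delta<\delta^{**}$, so that $\theta>3/\sqrt2$. We now make one near-clique both supply the surplus and carry the marked sets.

We need a bound in the spirit of [9]. Let $D\ge1$ be an integer. A tree of maximum degree $3$ whose nodes of degree $3$ are at least $2D$ apart has spectral radius at most
$$\rho_D=3/\sqrt2+3\cdot2^{1/2-D}.$$
To see this, let $d(v)$ be the minimum of $D$ and the distance from $v$ to the nodes of degree $3$. Put $z_v=2^{-d(v)/2}+2^{d(v)/2-D}$. Then $(Az)_v\le(3/\sqrt2)z_v$ when $d(v)\ge1$, and $(Az)_v\le\rho_Dz_v$ when $d(v)=0$. Since $z$ is positive, the bound follows. Fix $D$ with $\rho_D<\theta$, and decrease $g$ so that $\rho_D\le\theta-g$.

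Take the smallest complete binary tree with at least $n$ leaves, and join its top node to a new root $o$. Replace every edge by a path of length $2D$. Extend every leaf of the binary tree by a path of length $L$, where $L=O(\log n)$ is chosen so that $(1-g/\theta)^L\le n^{-8}$. Call the resulting tree $W$. It has $O(n\log n)$ nodes.

Let $w_1,\dots,w_n$ be distinct ends of the extended paths. Obtain $W_U$ by attaching a new pendant node $w_i'$ to $w_i$ for each $i\in U$. All these trees have spectral radius at most $\theta-g$. So does the tree formed by gluing two copies of $W$ at the root. Its Schur complement at the root is therefore positive, which gives $\Gamma(W)<\theta/2$.

Write $R=R_W=\sum_{k\ge0}A_{W-o}^k/\theta^{k+1}$. For nodes $v,w$ of $W-o$ at distance $d$, this series gives
$$\theta^{-d-1}\le R_{vw}\le g^{-1}(1-g/\theta)^d. \tag{11}$$
By symmetry, $\tau=(R\mathbf a)_{w_i}$ and $r_0=R_{w_iw_i}$ do not depend on $i$. By (11), $\tau\ge n^{-O(1)}$ and $\tau=O(n^{-8})$. Also, $R_{w_iw_l}=O(n^{-8})$ for $i\ne l$. Finally, $\theta-r_0\ge g$, because $\theta-r_0$ is a Schur complement of $\theta I-A_{W_{\{i\}}-o}\succeq gI$.

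Let $y_i$ be the coordinate of $R_{W_U}\mathbf a$ at $w_i'$. On $W-o$, the vector $R_{W_U}\mathbf a$ equals $R\mathbf a+\sum_{i\in U}y_iR\mathbf 1_{\{w_i\}}$. The equations at the new nodes read
$$\theta y_i=\tau+\sum_{l\in U}R_{w_iw_l}y_l\qquad(i\in U).$$
Hence $y_i=\tau(\theta-r_0)^{-1}(1+O(n^{-7}))$. With $\nu=\tau^2/(\theta-r_0)$, we obtain
$$\Gamma(W_U)=\Gamma(W)+\nu|U|\big(1+O(n^{-7})\big),\qquad \mu(W_U)=\mu(W)+O(n^{-5}).$$

Apply Lemma 5.2 with $t=\theta+\nu(2n-s)-\Gamma(W)$ and $\varepsilon=\nu n^{-3}$. This $t$ lies in $[1,\theta+1]$, because $\Gamma(W)<\theta/2$ and $\nu=O(n^{-16})$. Let $F_U$ be obtained by gluing $Z$ and $W_U$ at the root. Then
$$\Gamma(F_U)-\theta=\nu\,p(U)\big(1+O(n^{-3})\big),\qquad \mu(F_U)=\mu(F_\emptyset)\big(1+O(n^{-3})\big).$$
Put $\xi=\nu/\mu(F_\emptyset)^2$. This rational number is computable in polynomial time, and it satisfies $n^{-O(1)}\le\xi=O(n^{-16})$. Lemma 5.3 gives, uniformly in $U$,
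$$\delta E^*(\overline{F_U})=1+\xi\,p(U)\big(1+O(n^{-3})\big).$$

Now take $Y=\overline{F_{[n]}}$ and $Y_i=\{w_i'\}$, so that $Y_U=\overline{F_U}$. Let
$$m=\Big\lceil\frac{\theta}{\xi(4n^2-1/2)}\Big\rceil .$$
The network $G=G(Y,m)$ has polynomial size. By (9) and Lemma 2.1(c),
$$\delta E^*(G)=2+\max_U\frac{\xi}{q(U)}\Big[p(U)q(U)-4n^2+\frac12+O(1/n)\Big].$$
This is at least $2+\xi/(12n)$ in a yes-instance and is below $2$ in a no-instance.

*Step 7: the remaining targets.* Let $k=3$ in case (b) and $k=2$ in case (c). Write $T=j/\delta+E^*(H)$, where $j\ge k$ and the network $H$ are fixed. Steps 5 and 6 give a network whose value is below $k/\delta$ in a no-instance. In a yes-instance, its value exceeds $k/\delta$ by a known inverse polynomial margin.

Add a disjoint copy of $H$ and $j-k$ disjoint cliques. By Lemma 2.1(c), cliques of polynomial size make their total shortfall from $(j-k)/\delta$ smaller than that margin. The resulting network has maximum aggregate play above $T$ exactly in a yes-instance. This proves (b) and (c). ∎
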